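# A Short Proof of the Approximate Max-Flow Min-Cut Theorem for Uniform Multicommodity Flow Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we give a short proof of the Leighton–Rao theorem. In any undirected network with $n\ge 2$ vertices and arbitrary nonnegative capacities, the maximum uniform multicommodity flow is at least the sparsest cut value divided by $2\ln n$. The proof takes the distance function supplied by linear programming duality, removes vertices from a set one at a time, and records how the distance to the set grows. It needs only the triangle inequality and averaging. There is no region growing, no random sampling, no division into distance scales, and no parameter to choose.

The same argument finds a cut within a factor $2\ln n$ of the sparsest, deterministically and in polynomial time. We also deduce Leighton and Rao's theorem on routing one bounded-degree graph in another.

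## 1 Introduction

### 1.1 Multicommodity Flow Problems

A *uniform multicommodity flow problem* (UMFP) is given by an undirected graph $G=(V,E)$ with $n\ge2$ vertices and capacities $C(e)\ge0$. Every unordered pair of vertices must exchange the same amount of flow, half in each direction. The total flow through an edge may not exceed its capacity. We write $f$ for the largest amount that all pairs can exchange at once.

Let $C(U,\overline U)$ be the total capacity of the edges between a set $U$ and its complement. These edges must serve $|U||\overline U|$ pairs, so $f$ is at most the *sparsest cut* value

$$\mathcal S=\min_{\emptyset\ne U\subsetneq V}\frac{C(U,\overline U)}{|U||\overline U|}.$$

The main theorem of Leighton and Rao [12] is that $f=\Omega(\mathcal S/\log n)$. We prove it with an explicit constant.

**Theorem 1** *Every UMFP on $n\ge2$ vertices satisfies*
$$\frac{\mathcal S}{2\ln n}\le f\le \mathcal S .$$

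Bounded-degree expanders show that the order $\log n$ cannot be improved [12]. The theorem is trivial when $\mathcal S=0$, so we assume from now on that $\mathcal S>0$. In particular, $G$ is connected.

The whole proof of Theorem 1 is in Sections 1.2 and 2. Section 3 treats the application to routing, and Section 4 contains two extensions.

### 1.2 Proof Method

As in [12], we begin with the dual problem. The value $f$ is the optimum of a linear program with one variable for each path. Its dual minimizes $\sum_e C(e)\ell(e)$ over nonnegative edge lengths $\ell(e)$ and nonnegative numbers $z_{uv}$. The constraints are that $\sum_{\{u,v\}}z_{uv}\ge1$ and that every path from $u$ to $v$ has length at least $z_{uv}$. Here and below, $\sum_{\{u,v\}}$ runs over all unordered pairs of distinct vertices.

Let $d$ be the shortest-path distance for an optimal $\ell$. Then $d(u,v)\ge z_{uv}$ for all pairs, and $d(u,v)\le\ell(uv)$ for all edges. Linear programming duality therefore gives

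$$\sum_{\{u,v\}}d(u,v)\ge1\qquad\text{and}\qquad\sum_{uv\in E}C(uv)\,d(u,v)\le f.\tag{1}$$

Now shrink a set $A$ from $V$ to a single vertex, keeping $d$ fixed. Each deletion raises the distances $d(u,A)=\min_{a\in A}d(u,a)$, and the increase is a function on $V$ whose level sets are cuts. We show two things. When $k$ vertices remain, some deletion costs at most $2f/k$, where the cost measures how much this function varies across edges. Whatever the order of deletion, the functions together separate each pair $u,v$ by at least $d(u,v)$. The logarithm arises as $\frac12+\dots+\frac1n$.

### 1.3 Approximating Flux

The *flux* of $G$ is

$$\alpha=\min_{\emptyset\ne U\subsetneq V}\frac{C(U,\overline U)}{\min(|U|,|\overline U|)}.$$

The larger side of a cut has between $n/2$ and $n$ vertices, so $n\mathcal S/2\le\alpha\le n\mathcal S$. For rational capacities, our proof finds in deterministic polynomial time a cut with

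$$\frac{C(U,\overline U)}{|U||\overline U|}\le 2f\ln n .$$

This cut is within a factor $2\ln n$ of optimal for $\mathcal S$, and hence within a factor $4\ln n$ of optimal for $\alpha$. It can serve as the subroutine in the separator and layout algorithms of [12].

### 1.4 Application to Routing

A second theorem in [12] concerns two bounded-degree graphs $G$ and $H$ on the same vertices, where $G$ is connected and has unit capacities. It routes the edges of $H$ along paths of $G$ so that each path has $O(\log n/\alpha)$ edges and each edge lies on $O(\log n/\alpha)$ paths. We derive it as Theorem 2 for completeness. The derivation uses randomized rounding, and our claim of simplicity concerns Theorem 1 only.

### 1.5 Previous Work

The earlier proofs of Theorem 1 known to us are of three kinds.

The first kind grows regions [12]. It fixes a growth rate, bounds the radius and boundary of each region, and obtains a core containing many vertices. A separate stage handles the vertices outside the core. The growth step has since been streamlined [9] and can be replaced by random shifts [14], but the choice of scale and the separate stage remain.

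The second kind, due to Linial, London and Rabinovich [13] and to Aumann and Rabani [1], embeds $d$ in $\ell_1$ by Bourgain's method [2]. This requires random sets of about $\log n$ densities, a sequence of radii for each pair, and an estimate of the chance of hitting one ball while missing another. Alternatively, one can use the average-distortion embedding of $\ell_p$ in [11] with $p$ near $\log n$, which rests on estimates for the Mazur map. Our passage from functions to cuts, inequality (2) below, is the standard one from [1, 13].

The third kind uses the random partitions of Calinescu, Karloff and Rabani [3], as analyzed by Fakcharoenphol, Rao and Talwar [8]; see [5] for an exposition. One draws an order of the vertices and a radius for each scale, bounds the probability of separating a pair, and sums over the scales. Our construction is closely related. If each vertex is assigned to the first of $x_1,x_2,\dots$ within distance $r$, then our $g_k(u)$ is the length of the interval of radii $r$ for which $u$ is assigned to $x_k$. The harmonic sum appears in [3, 8], and distances to the prefixes of an order appear in Cohen's least-element lists [7].

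Two further works are close to ours. Chakarov, Mahabadi, Makarychev and Vakilian [4, Section 2.3] use the gap between the distances to the nearest and second-nearest centers, which is our function $g_{A,x}$. Their Lipschitz estimate is essentially our Lemma 2, up to the constant. They obtain their lower bound by sampling at Bourgain's densities. Chrobak, Kenyon and Young [6] analyze the greedy deletion of centers by a harmonic sum, for the $k$-median problem.

The step we have not found in earlier work is Lemma 3: along *any* sequence of deletions, these gaps telescope to at least the full distance. It removes the need for the scales, radii and probability estimates in the proofs above.

## 2 Proof of Theorem 1

By (1), it suffices to prove the following lemma. Distinct vertices are allowed to be at distance zero.

**Lemma 1** *Let $d$ be a pseudometric on $V$, and let $W=\sum_{uv\in E}C(uv)\,d(u,v)$. Then*
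$$\mathcal S\sum_{\{u,v\}}d(u,v)\le 2W\ln n .$$

Define the *cost* of a function $g:V\to\mathbb R$ by
$$\operatorname{cost}(g)=\sum_{uv\in E}C(uv)\,|g(u)-g(v)|.$$
Every level set $U=\{u:g(u)>t\}$ satisfies $\mathcal S|U||\overline U|\le C(U,\overline U)$. The thresholds $t$ for which $U$ separates $u$ from $v$ form an interval of length $|g(u)-g(v)|$. Integrating over $t$ gives

$$\mathcal S\sum_{\{u,v\}}|g(u)-g(v)|\le\operatorname{cost}(g).\tag{2}$$

For a set $A\subseteq V$ of at least two vertices and for $x\in A$, let
$$g_{A,x}(u)=d(u,A\setminus\{x\})-d(u,A).$$
This is nonnegative, and it is zero unless $x$ is the only nearest point of $A$ to $u$.

Start with $A_n=V$, and do the following for $k=n,n-1,\dots,2$.

1. Choose $x_k\in A_k$ so that $g_k=g_{A_k,x_k}$ has the least cost.
2. Put $A_{k-1}=A_k\setminus\{x_k\}$.

Call the last remaining vertex $x_1$.

**Lemma 2** *For $2\le k\le n$, we have $\operatorname{cost}(g_k)\le 2W/k$.*

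*Proof.* Write $A=A_k$. We claim that for all $u,v\in V$,

$$\sum_{x\in A}|g_{A,x}(u)-g_{A,x}(v)|\le2d(u,v).\tag{3}$$

Let $a$ and $b$ be nearest points of $A$ to $u$ and $v$, respectively. If $a=b$, only the term $x=a$ can be nonzero. It is at most $2d(u,v)$, because the distances from $u$ and $v$ to any nonempty set differ by at most $d(u,v)$. If $a\ne b$, the sum equals
$$g_{A,a}(u)+g_{A,b}(v)\le d(u,b)-d(u,a)+d(v,a)-d(v,b)\le2d(u,v).$$

Multiply (3) by $C(uv)$ and sum over the edges. The $k$ candidate functions have total cost at most $2W$, and $g_k$ is the cheapest of them. ∎

**Lemma 3** *For all $u,v\in V$, we have $\displaystyle\sum_{k=2}^n|g_k(u)-g_k(v)|\ge d(u,v)$.*

*Proof.* Let $j$ be the largest index such that $x_j$ is a nearest point of $A_j$ to both $u$ and $v$. It exists because $j=1$ qualifies. For each $k>j$, at least one of $g_k(u)$ and $g_k(v)$ is zero, so
$$|g_k(u)-g_k(v)|=g_k(u)+g_k(v).$$
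Since $g_k=d(\cdot,A_{k-1})-d(\cdot,A_k)$ and $d(\cdot,A_n)=0$, the sum over $k>j$ telescopes to
$$d(u,A_j)+d(v,A_j)=d(u,x_j)+d(v,x_j)\ge d(u,v).\qquad∎$$

Applying Lemma 3, inequality (2) and Lemma 2 in turn, we obtain

$$\mathcal S\sum_{\{u,v\}}d(u,v)\le\sum_{k=2}^n\mathcal S\sum_{\{u,v\}}|g_k(u)-g_k(v)|\le\sum_{k=2}^n\operatorname{cost}(g_k)\le\sum_{k=2}^n\frac{2W}{k}\le2W\ln n.\tag{4}$$

This proves Lemma 1, and Theorem 1 follows. ∎

To find the cut promised in Section 1.3, compute a distance function satisfying (1) by linear programming and run the deletions. The functions $g_2,\dots,g_n$ have at most $(n-1)^2$ level sets other than $\emptyset$ and $V$. By (1) and Lemma 3, they have at least one. Let $\mathcal S_{obs}$ be the least ratio $C(U,\overline U)/(|U||\overline U|)$ among these sets. No other cut was used in (4), so (4) holds with $\mathcal S_{obs}$ in place of $\mathcal S$. Hence $\mathcal S_{obs}\le2f\ln n$.

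## 3 Proof of Theorem 2

A *routing* of $H$ in $G$ assigns to each edge of $H$ a path of $G$ with the same endpoints. The *load* of an edge of $G$ is the number of paths that use it. The *congestion* is the largest load, and the *dilation* is the largest number of edges in a path. We identify the two vertex sets by any given bijection.

**Theorem 2** *Let $G$ and $H$ be graphs of maximum degree at most $\Delta$ on the same $n\ge2$ vertices. Suppose that $G$, with unit capacities, has flux $\alpha>0$. Then $H$ has a routing in $G$ with congestion and dilation $O(\log n/\alpha)$, where the constant depends only on $\Delta$.*

The plan is that of [12]: find short walks to one root, dualize, and round. We use a Bellman–Ford recurrence in place of their tokens.

Put $L=\Delta\ln n/\alpha$ and $m=|E|$. Since $\alpha\le\Delta$, we have $L\ge\ln n>\frac12$. Also $n/2\le m\le\Delta n/2$.

**Lemma 4** *Give the edges of $G$ lengths $\ell(e)\ge1$ with sum at most $\Delta n$. Then there are a vertex $r$ and walks from all vertices to $r$ that have at most $12L$ edges each and total length at most $12nL$.*

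*Proof.* Let $d$ be the shortest-path distance. Lemma 1 and $\alpha\le n\mathcal S$ give $\sum_{\{u,v\}}d(u,v)\le2n^2L$. Thus some $r$ has $\sum_v d(r,v)\le4nL$, and the set $B=\{v:d(r,v)\le8L\}$ contains at least half of the vertices. Each vertex of $B$ has a path to $r$ of length at most $8L$, and so with at most $8L$ edges.

It remains to reach $B$. Let $M=2\Delta n/\alpha$, so that $M\le4nL$. Let $D_0$ be $0$ on $B$ and $M$ elsewhere, and define
$$D_{i+1}(v)=\min\Big\{D_i(v),\ \min_{vw\in E}\big(\ell(vw)+D_i(w)\big)\Big\},\qquad\sigma_i=\sum_vD_i(v).$$
By induction, $D_i$ is nonnegative and vanishes on $B$. Moreover, any value $D_i(v)<M$ is the length of a walk from $v$ to $B$ with at most $i$ edges.

For $t\ge0$, the level set $\{v:D_i(v)>t\}$ has at most $n/2$ vertices. Applying the definition of $\alpha$ and integrating over $t$ gives the first inequality in
$$\alpha\sigma_i\le\sum_{vw\in E}|D_i(v)-D_i(w)|\le\Delta n+\Delta(\sigma_i-\sigma_{i+1}).$$
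For the second, name the ends of each edge so that $D_i(v)\ge D_i(w)$, and sum the inequalities
$$D_i(v)-D_i(w)\le\ell(vw)+D_i(v)-D_{i+1}(v).$$

Since $\Delta n=\alpha M/2$, it follows that $\sigma_{i+1}\le(1-\frac{\alpha}{2\Delta})\sigma_i$ whenever $\sigma_i\ge M$. The sequence $\sigma_i$ is nonincreasing and $\sigma_0<nM$. Hence $\sigma_h<M$ for $h=\lceil2L\rceil\le4L$. So all vertices have walks to $B$ with at most $4L$ edges each and total length below $M$. Appending the paths from $B$ to $r$ proves the lemma. ∎

Call a routing *short* if its dilation is at most $24L$. Given any probability distribution $p$ on $E$, apply Lemma 4 with $\ell(e)=1+mp(e)$. These lengths sum to $2m\le\Delta n$. Route each edge of $H$ by joining the walks from its endpoints to $r$ and removing cycles. This routing is short. It uses each walk at most $\Delta$ times, so
$$\sum_ep(e)\operatorname{load}(e)\le\frac{12\Delta nL}{m}\le24\Delta L.$$
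By the minimax theorem for finite games, there is a distribution on short routings under which every edge has expected load at most $24\Delta L$.

Following Raghavan and Thompson [16], choose the path for each edge of $H$ independently from its marginal distribution. Each load $X$ is then a sum of independent indicator variables, with the same mean as before. For such sums, $\Pr[X\ge t]\le2^{-t}$ whenever $t\ge6\,\mathbb E X$ [15, Theorem 4.4]. Take $t=144\Delta L\ge144\Delta\ln n$. Then $m2^{-t}<1$, so some short routing has congestion below $144\Delta L$. This proves Theorem 2. ∎

## 4 Remarks

The argument of Section 2 also gives two other known theorems, with explicit constants.

1. *Arbitrary demands.* Suppose that the pairs have nonnegative demands, not all zero, and that a set $T$ of $q$ vertices meets every pair of positive demand. Let $f$ be the largest routable multiple of the demands. Let $\mathcal S$ be the least ratio of capacity to demand over the cuts that separate some demand. Then (1) and (2) hold with each pair weighted by its demand.

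   Start the deletions from $A_q=T$, and add the function $d(\cdot,T)$, whose cost is at most $W$. For $u\in T$, the sum in the proof of Lemma 3 telescopes to $d(u,x_j)+d(v,x_j)-d(v,T)$, and the added function supplies the missing $d(v,T)$. Hence $\mathcal S\le(1+2\ln q)f$. The order $\log q$ is due to Günlük [10], who refined [1, 13].

2. *Embeddings.* Lemma 3 does not depend on how the $x_k$ are chosen. If each $x_k$ is drawn uniformly from $A_k$, then Lemma 3 and (3) give
$$d(u,v)\le\mathbb E\sum_{k=2}^n|g_k(u)-g_k(v)|\le(2\ln n)\,d(u,v)$$
for every pair. The middle expression is an $\ell_1$ distance, so this is the $\ell_1$ case of Bourgain's theorem [2].

We do not know the best constant in Theorem 1. The proof uses the symmetry of $d$, and we make no claim about directed networks.
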